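# How Many Batches Does Propagating Inference Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a causal bandit, a learner knows a causal graph and seeks the best member of a given set $\mathcal A$ of interventions. When experiments must also come from $\mathcal A$, the propagating inference algorithm of Yabe et al. learns the $N$ nodes in turn and waits for data at each one. We ask how much of this waiting a given graph makes necessary, and answer the question for every DAG up to one logarithmic factor.

Let $\Delta$ be the largest number of outside parents of a directed path to the target. For every $\mathcal A$, we show that $4\Delta+5$ batches of $T$ experiments in total give simple regret $O(\sqrt{C\log(CT)/T})$ after a polynomial burn-in, where $C$ is the number of parameters. Conversely, every DAG has an intervention set that requires about $\Delta/\log T$ batches. We also determine the worst-case trade-off between regret, batches and $|\mathcal A|$, up to factors polynomial in $N$ and $\log T$. On complete binary trees with a polynomial budget, the optimal number of batches is $(1+o(1))\log_2N/\log_2\log_2N$.

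## 1 Introduction

Experiments are often easy to run in parallel but slow to return results. The duration of a study is then set by its number of *batches*, that is, by how often the learner must see data before deciding what to try next.

We study this cost in the causal bandit problem of Lattimore et al. [2], in the general form of Yabe et al. [1]. The arms form an arbitrary set $\mathcal A$ of interventions on a known DAG with unknown conditional probabilities. Only members of $\mathcal A$ can be tried, so the learner may have to understand one part of the graph before it can steer an experiment into another.

Consider a sales funnel in which every step has its own design option. A customer reaches a step only if the earlier options were suitable, and the seller cannot force anyone forward. The options must then be learned more or less in order. If all steps depend on the same two options, however, one batch can try every combination, however long the funnel is. A general graph mixes these situations with branching, merging and noise.

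The algorithm of [1] estimates in topological order how each parent configuration can be reached. It can be run in $N+1$ batches, or in about one batch per level of depth. The covering algorithm of Sawarni et al. [3] needs only one batch, but it uses experiments outside $\mathcal A$. This leaves the question of which graphs force inference to proceed sequentially, and for how long.

**Main contribution.** Call a node a *leg* of a directed path if it lies outside the path and has a child on it. Let $\Delta(G)$ be the largest number of legs of a path ending at the target. Let $r^*(G,T)$ be the number of batches needed on the hardest intervention set with budget $T$. For every DAG $G$ and every $T$ above a fixed polynomial in $C$, we prove
$$\frac{\Delta(G)}{\log_2(4T+4)}-1\;<\;r^*(G,T)\;\le\;4\Delta(G)+5 .$$
Thus a family of bounded in-degree graphs can be solved with polynomially many experiments in polylogarithmically many batches if and only if $\Delta$ is polylogarithmic. This can happen even when both the depth and $\log|\mathcal A|$ are polynomial in $N$.

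The upper bound is the main work. An outcome that the learner cannot yet explain is held up along one critical path. That path is random and unknown, and there can be superpolynomially many choices of the path and of the values on its legs. We keep a weight for every choice. In each iteration, either the learned part of the critical path passes a new leg, or the weight of that choice is multiplied by a large factor. The experiments are chosen so that the total weight at most doubles. Each alternative can therefore occur only $O(\Delta)$ times.

**Related studies.** The closest work is that of Huang et al. [5] on deployment-efficient reinforcement learning. For linear MDPs of horizon $H$, they show that $\tilde\Omega(H)$ deployments are needed in the worst case, and that $O(H)$ suffice by layer-by-layer exploration, with a sample size depending on a reachability coefficient. Our lower bounds use the same familiar combination-lock principle. Our characterization holds for each graph separately, and the upper bound can be far smaller than the number of layers.

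Limited adaptivity has also been studied for ordinary bandits [6, 7, 8] and for causal graph discovery [9]. Xiong and Chen [10] give fully sequential algorithms for pure exploration in causal bandits. Covering interventions originate in [4].

We borrow several tools. Relative-error estimation with truncation, and the first step of each of our iterations, come from [1]. The division into known and unknown parameters follows [11]. Logarithmic designs go back to Kiefer and Wolfowitz [12] and are used for exploration in [13]. Increasing the weights of the cases that a sample fails to settle is the idea of Clarkson's algorithm [14].

**Outline.** Section 2 defines the problem. Section 3 gives the algorithm and states the bounds, which Section 4 proves. Section 5 works out three families of graphs.

## 2 Batched causal bandit problem

Let $G$ be a DAG on topologically sorted nodes $1,\dots,N$, where $N\ge3$, and let $\mathcal P_n$ be the set of parents of $n$. A *cell* is a pair $c=(n,\pi)$ with $\pi\in\{0,1\}^{\mathcal P_n}$. There are $C=\sum_n2^{|\mathcal P_n|}\ge N$ cells. An *entry* is a pair $e=(c,v)$ with $v\in\{0,1\}$. The unknown parameter $\alpha(e)$ is the probability that node $n$ takes the value $v$ when its parents take the values $\pi$.

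An intervention $A\in\mathcal A\subseteq\{0,1,*\}^N$ fixes node $n$ to $A_n$, or leaves it *free* if $A_n=*$. An experiment returns a *run* $x\in\{0,1\}^N$. Each free node is drawn according to $\alpha$, using its own independent noise variable. At a free node $n$, the run *uses* the cell $c=(n,x_{\mathcal P_n})$ and the entry $(c,x_n)$.

We write $\mathbb P_A$ for the law of the run, and $\mathbb P_A(f)$ for the probability that it uses the cell or entry $f$. A *design* $\eta$ is a distribution on $\mathcal A$, and $\mathbb P_\eta$ is the law of $(A,x)$ when $A\sim\eta$.

An *$r$-batch algorithm* performs at most $T\ge2$ experiments from $\mathcal A$ in $r$ batches. The size and content of a batch may depend on earlier batches and on internal randomness. The algorithm then outputs $\hat A\in\mathcal A$. With $\mu(A)=\mathbb P_A(x_N=1)$, its simple regret is
$$R_T=\max_{A\in\mathcal A}\mu(A)-E[\mu(\hat A)].$$
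Define $r^*(G,T)$ as the least $r$ such that, for every $\mathcal A$, some $r$-batch algorithm has $R_T\le1/2$ for all $\alpha$. We do not restrict computation.

A *path* always means a directed path $\Gamma$ ending at $N$, identified with its node set. Its set of legs and the *leg number* of $G$ are
$$\partial\Gamma=\Big(\bigcup_{n\in\Gamma}\mathcal P_n\Big)\setminus\Gamma,\qquad \Delta=\Delta(G)=\max_\Gamma|\partial\Gamma| .$$

For the upper bounds, we assume that under each $A$ every free node lies on a path of free nodes. This loses no generality. Any other free node cannot affect the nodes that do lie on such paths, so we overwrite its observed value by $0$ and treat it as fixed.

## 3 Proposed Algorithm

For an algorithm with $r$ batches, put
$$\ell=\ln(7CT^2),\qquad k_0=\lceil40N^2\ell\rceil,\qquad m=\lfloor T/(2r)\rfloor,\qquad \delta=8Ck_0/m .$$
We assume $T\ge2r$, since our upper bounds are trivial otherwise. To *execute* a design is to perform, in one batch, experiments drawn independently from it. There are $m$ of them unless stated otherwise.

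### 3.1 Outline of the proposed algorithm

Let $k(f)$ count the uses of a cell or entry $f$ so far. An entry is *known* if $k(e)\ge k_0$, and $\mathcal K$ denotes the set of known entries. For $e=(c,v)$, set
$$\tilde\alpha(e)=\frac{8N-1}{8N+1}\cdot\frac{k(e)}{k(c)}\quad\text{if }e\in\mathcal K,\qquad \tilde\alpha(e)=0\quad\text{otherwise}.$$

In a run, a node is *$\mathcal K$-resolved* if it is fixed, or if its entry is in $\mathcal K$ and all its parents are $\mathcal K$-resolved. The *masked run* $x^{\mathcal K}$ replaces the values of unresolved nodes by "?". Let $u(A)$ be the probability that a run under $A$ uses an unknown entry. Equivalently, it is the probability that node $N$ is unresolved.

For a nonnegative table $a$ with $a(c,0)+a(c,1)\le1$, define a law $\mathbb M_A[a]$ on $\{0,1,?\}^N$ as follows.

- Fixed nodes take their assigned values.
- A free node with a parent equal to "?" becomes "?".
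- Any other free node, with cell $c$, takes the value $v$ with probability $a(c,v)$, and becomes "?" with the remaining probability.

Then $x^{\mathcal K}$ has law $\mathbb M_A[\alpha1_{\mathcal K}]$. The learner's approximation to it is $\tilde{\mathbb P}_A=\mathbb M_A[\tilde\alpha]$.

For $c=(n,\pi)$ with $n$ free, let $\beta^{\mathcal K}(c,A)$ and $\tilde\beta(c,A)$ be the probabilities that the parents of $n$ equal $\pi$ under these two laws, respectively. Both are $0$ if $n$ is fixed. We extend them linearly to designs.

The first phase makes $u(A)$ small for all $A$. The second phase estimates the part of $\mu(A)$ that comes from resolved runs.

### 3.2 First Phase: Exploration along paths

This phase has $L=2\Delta+2$ iterations of two batches each. Let $\mathcal K_t$ be the known set after iteration $t$, with $\mathcal K_0=\emptyset$. Put
$$\theta=12N\,T^{1/(\Delta+3)},\qquad \varepsilon=2N\theta\delta .$$
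We need the following objects.

- A *trace* is a pair $\omega=(\Gamma,y)$ of a path and an assignment $y\in\{0,1\}^{\Gamma\cup\partial\Gamma}$. It specifies an entry $e_n$ at every $n\in\Gamma$.
- Its *frontier* $z_t(\omega)$ is the first node of $\Gamma$ whose entry is outside $\mathcal K_{t-1}$, if there is one.
- Its *stem* is $\xi_t(\omega)=(\Gamma,z,y_S)$, where $z=z_t(\omega)$ and $S=\bigcup_{n\in\Gamma,\,n\le z}(\mathcal P_n\cup\{n\})$.
- A node of $\Gamma$ is *fresh* if it is the first child on $\Gamma$ of some leg. There are at most $\Delta$ fresh nodes.
- The *stretch* $J(\Gamma,z)$ consists of the nodes of $\Gamma$ strictly after $z$ and strictly before the next fresh node. If no fresh node follows $z$, it is the rest of the path.

All parents of the nodes in $J(\Gamma,z)$ lie in $S\cup J(\Gamma,z)$. This is clear for parents on $\Gamma$. A parent off $\Gamma$ is a leg, and its first child is fresh and hence at most $z$.

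A masked run under $A$ *displays* the stem $(\Gamma,z,y_S)$ if $A$ leaves $\Gamma$ free and the masked run equals $y_S$ on $S$. A *selection rule* for $A$ maps each masked run either to one stem that it displays or to nothing.

Iteration $t$ constructs a set $\Xi_t$ of stems and discards a subset $B_t$. We say that $\omega$ *stalls* in iteration $t$ if
$$\xi_t(\omega)\in\Xi_t\setminus B_t\quad\text{and}\quad z_{t+1}(\omega)\in J(\Gamma,z_t(\omega)).$$
Let $s_t(\omega)$ count its stalls in iterations $1,\dots,t$. Frontiers only move forward, so the stem $\xi=\xi_t(\omega)$ determines all earlier stems of $\omega$. It therefore determines $s_{t-1}(\omega)$, which we also write as $s_{t-1}(\xi)$.

**Algorithm 1 (Exploration).** For $t=1,\dots,L$:

1. For each cell $c$, choose $A_c\in\mathcal A$ maximizing $\tilde\beta(c,A)$. Execute the design that applies $A_c$ for a uniformly random $c$. Update the estimates, and call the new known set $\mathcal K'_t$.
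2. Let $\Xi_t$ be the set of stems $\xi_t(\omega)$ whose frontier entry belongs to $\mathcal K'_t$. Give $\xi=(\Gamma,z,y_S)\in\Xi_t$ the positive weight
$$\tilde w(\xi)=\theta^{s_{t-1}(\xi)}\,2^{|\partial\Gamma\setminus S|}\prod_{n\in\Gamma,\,n\le z}\tilde\alpha(e_n).\tag{1}$$
3. Each $A\in\mathcal A$ and selection rule $\phi$ define a vector $p(\xi)=\tilde{\mathbb P}_A(\phi\text{ selects }\xi)$, indexed by $\Xi_t$. Over the convex hull of these vectors, let $p^*$ maximize $\sum_\xi\tilde w(\xi)\ln p(\xi)$, omitting coordinates that vanish identically. Write $p^*$ as a mixture of pairs $(A,\phi)$, and let $\eta_t$ be the marginal law of $A$.
4. Set $B_t=\{\xi\in\Xi_t: p^*(\xi)<\varepsilon\tilde w(\xi)/\tilde w(\Xi_t)\}$. Execute $\eta_t$ and update the estimates.

If $\Xi_t$ is empty, then $\eta_t$ is arbitrary.

### 3.3 Second Phase: Estimation of $\mu$

This phase takes one batch. The set $\mathcal K$ and the estimates $\tilde\beta$ are frozen at its start.

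**Algorithm 2 (Estimation).**

1. Choose $\eta$ maximizing $\sum_c\ln\tilde\beta(c,\eta)$, omitting cells for which $\tilde\beta(c,\cdot)\equiv0$. Execute $\eta$ with $\lfloor T/2\rfloor$ experiments.
2. With the updated counts, put $\hat\alpha(e)=(k(e)+\ell)/(k(c)+2\ell)$ for $e=(c,v)$.
3. Put $\hat\mu(A)=\mathbb M_A[\hat\alpha1_{\mathcal K}](x_N=1)$.

The full algorithm runs Algorithms 1 and 2 and outputs a maximizer of $\hat\mu$.

### 3.4 Regret bound

All implied constants in this subsection are absolute.

**Theorem 1.** *For every $G$, $\mathcal A$ and $\alpha$, the algorithm uses $r=4\Delta+5$ batches and satisfies*
$$R_T=O\left(\sqrt{\frac{C\log(CT)}T}+\frac{N^5C^2\log(CT)}{T^{1-1/(\Delta+3)}}\right).$$

The exponent of $T$ in the second term is at least $2/3$. The first term therefore dominates once $T$ exceeds a fixed polynomial in $C$. For comparison, the worst-case leading term stated in [1] is $\sqrt{NC\log(|\mathcal A|T)/T}$.

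**Theorem 2.** *Every DAG $G$ has an intervention set $\mathcal A$ with the following property. For every $r$ and every $r$-batch algorithm, some $\alpha$ gives*
$$R_T\ge1-(T+1)\,2^{-\lfloor\Delta/(r+1)\rfloor}.$$

**Corollary 3.** *There is an absolute constant $c_0$ such that, for every $G$ and every $T\ge c_0C^{11}$,*
$$\frac{\Delta}{\log_2(4T+4)}-1<r^*(G,T)\le4\Delta+5 .$$

When fewer batches are available, a root of $|\mathcal A|$ enters the regret. With at least two batches, it multiplies only a term of order $1/T$.

**Theorem 4.** *Let $r\ge2$ and $\lambda=\max\{1,|\mathcal A|/C\}^{1/r}$.*

*(i) For every $G$ and $\mathcal A$, there is an $r$-batch algorithm such that, for all $\alpha$,*
$$R_T=O\left(\sqrt{\frac{C\log(CT)}T}+rN^2\log(CT)\,\frac{C\lambda}T\right).$$

*(ii) For all integers $a\ge2$ and $b\ge1$, there are $G$ and $\mathcal A$ with $N=a+2rb+1$, $2^a\le C\le3N2^a$ and $|\mathcal A|=2^{a+rb}$, on which every $r$-batch algorithm has, for some $\alpha$,*
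$$R_T=\Omega\left(\min\left\{1,\ \sqrt{\frac C{NT}}+\frac{C\lambda}{NT}\right\}\right).$$

On the instances in (ii), the two bounds agree up to a factor polylogarithmic in $|\mathcal A|T$, once the upper bound is capped at $1$.

## 4 Proofs

Throughout this section, $\mathbb P_A$ and $\mathbb P_\eta$ refer to a new run. Everything that the algorithm has computed is held fixed.

### 4.1 Technical lemmas

**Proposition 5 (Bernstein and Chernoff bounds).** *Let $X$ be binomial with mean $\bar X$, and let $s>0$. Then $|X-\bar X|\le\sqrt{2\bar Xs}+s$ with probability at least $1-2e^{-s}$. Also, $X\ge\bar X/2-s$ with probability at least $1-e^{-s}$.*

**Lemma 6.** *With probability at least $1-1/T$, the following two statements hold. At all times, every entry $e=(c,v)$ satisfies*
$$|k(e)-k(c)\alpha(e)|\le\sqrt{2k(c)\alpha(e)\ell}+\ell.\tag{2}$$
*After each execution of a design $\eta$ with $m'$ experiments, every cell or entry $f$ satisfies*
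$$k(f)\ge m'\,\mathbb P_\eta(f)/2-\ell.\tag{3}$$
*On this event:*

*(i) a known entry satisfies $(1-\frac1{2N})\alpha(e)\le\tilde\alpha(e)\le\alpha(e)$;*

*(ii) an unknown entry satisfies $\alpha(e)\le3k_0/(k(c)+k_0)$;*

*(iii) after $\eta$ is executed with $m$ experiments, every unknown entry has $\mathbb P_\eta(e)\le\delta/(2C)$, so a run under $\eta$ uses an unknown entry with probability at most $\delta$.*

*Proof.* Give each cell an independent i.i.d. sequence of outcomes, and let its $j$-th use read the $j$-th term. Apply Proposition 5 to all prefixes of length at most $T$. This shows that (2) fails with probability at most $4CTe^{-\ell}$. Applying it to each execution, conditionally on the past, shows that (3) fails with probability at most $3CTe^{-\ell}$. The sum is $1/T$.

Put $\kappa=1/(8N)$. The right side of (2) is at most
$$\kappa k(c)\alpha(e)+5N\ell\le\kappa\,(k(c)\alpha(e)+k_0).$$
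If $k(e)\ge k_0$, the ratio $k(e)/(k(c)\alpha(e))$ therefore lies between $\frac{1-\kappa}{1+\kappa}$ and its inverse. Since $(\frac{1-\kappa}{1+\kappa})^2\ge1-4\kappa$, we obtain (i). If $k(e)<k_0$, the same bound gives $k(c)\alpha(e)\le2k_0$, and adding $k_0\alpha(e)\le k_0$ proves (ii). Finally, (3) gives $\mathbb P_\eta(e)\le2(k_0+\ell)/m\le4k_0/m$ for an unknown entry, which is (iii). ∎

We work on this event until the end of Section 4.4.

**Lemma 7.** *Let $F$ be a union of events of the form "these nodes take these values in $\{0,1\}$". Then*
$$\tilde{\mathbb P}_A(F)\le\mathbb P_A(x^{\mathcal K}\in F)\le2\tilde{\mathbb P}_A(F).$$
*In particular, $\tilde\beta(c,A)\le\beta^{\mathcal K}(c,A)\le\min\{2\tilde\beta(c,A),\mathbb P_A(c)\}$.*

*Proof.* Draw a run. At each node that uses a known entry $e$, independently declare the entry unknown with probability $1-\tilde\alpha(e)/\alpha(e)\le1/(2N)$. The resulting masked run has law $\tilde{\mathbb P}_A$. It differs from $x^{\mathcal K}$ only by having more "?" symbols, which proves the first inequality. Given $x$, it equals $x^{\mathcal K}$ with probability at least $(1-\frac1{2N})^N\ge\frac12$, which proves the second. ∎

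The next lemma is the diagonal case of the Kiefer–Wolfowitz argument.

**Lemma 8.** *Consider a polytope of nonnegative vectors on which no coordinate vanishes identically, and let $w_i>0$. If $p^*$ maximizes $\sum_iw_i\ln p_i$ on the polytope, then every $p$ in it satisfies $\sum_iw_ip_i/p_i^*\le\sum_iw_i$.*

*Proof.* All $p_i^*$ are positive, and the derivative at $p^*$ in the direction $p-p^*$ is nonpositive. ∎

### 4.2 Accuracy of Algorithm 1

**Proposition 9.** *After Algorithm 1, every $A\in\mathcal A$ satisfies*
$$u(A)\le L(2C\delta+2\varepsilon)+T^{-1+1/(\Delta+3)}.$$

We prove this through three lemmas. Define the *mass* of a trace and the *potential* by
$$\nu(\omega)=\prod_{n\in\Gamma}\alpha(e_n),\qquad W_t=\sum_\omega\nu(\omega)\,\theta^{s_t(\omega)}.$$
The first lemma shows that the single measure $\nu$ dominates all interventions.

**Lemma 10.** *If $A$ leaves $\Gamma$ free, then $\mathbb P_A(x=y\text{ on }\Gamma\cup\partial\Gamma)\le\nu(\Gamma,y)$. Moreover, $W_0\le(2N+1)^\Delta$.*

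*Proof.* The event forces the noise variable of each $n\in\Gamma$ into a fixed set of probability $\alpha(e_n)$. These variables are independent, which proves the first claim.

For a fixed path and fixed values on its legs, $\nu$ sums to $1$ over the values on the path. The set $\partial\Gamma$ determines $\Gamma$, because $\Gamma$ is the set of nodes that reach $N$ in $G-\partial\Gamma$. Hence $W_0$ is at most the number of binary assignments to sets of at most $\Delta$ nodes. This number is at most $(2N+1)^\Delta$. ∎

The second lemma shows that only a $1/\theta$ fraction of the weight stalls in any iteration.

**Lemma 11.** *$W_t\le2W_{t-1}$ for $t=1,\dots,L$. Moreover, under any $A$, the run masked by $\mathcal K'_t$ displays a stem in $B_t$ with probability at most $2\varepsilon$.*

*Proof.* By Lemma 8 and the definition of $B_t$, every vector $p$ in Step 3 satisfies
$$p(B_t)\le\frac{\varepsilon}{\tilde w(\Xi_t)}\sum_\xi\tilde w(\xi)\frac{p(\xi)}{p^*(\xi)}\le\varepsilon,$$
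where identically vanishing coordinates are omitted. Apply this to a rule that selects a member of $B_t$ whenever one is displayed. Lemma 7 then gives the second claim.

For $\xi\in\Xi_t$, let $w(\xi)$ be the contribution to $W_{t-1}$ of the traces with stem $\xi$. These are all the traces that extend $\xi$. Summing out their remaining values shows that $w(\xi)$ is given by (1) with $\alpha$ in place of $\tilde\alpha$. Thus $w/2\le\tilde w\le w$ by Lemma 6(i).

A selection rule selects at most one stem. By Lemma 7, every $F\subseteq\Xi_t\setminus B_t$ therefore satisfies
$$\mathbb P_{\eta_t}(\text{a stem in }F\text{ is displayed})\ge p^*(F)\ge\frac{\varepsilon\,\tilde w(F)}{\tilde w(\Xi_t)}\ge\frac{\varepsilon\,w(F)}{2W_{t-1}}.\tag{4}$$
Here and below, runs are masked by $\mathcal K'_t$.

Given $\xi=(\Gamma,z,y_S)$, generate the nodes of $J(\Gamma,z)$ in order according to $\alpha$, starting from $y_S$. This is possible because their parents lie in $S\cup J(\Gamma,z)$. Let $q(\xi)$ be the probability that this process uses an entry outside $\mathcal K_t$. The traces that stall in iteration $t$ contribute exactly
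$$Z=\sum_{\xi\in\Xi_t\setminus B_t}w(\xi)q(\xi)$$
to $W_{t-1}$. Apply (4) to $F=\{\xi\in\Xi_t\setminus B_t:q(\xi)>s\}$ and integrate over $s\in[0,1]$. With an empty maximum read as $0$, we obtain
$$Z\le\frac{2W_{t-1}}\varepsilon\,E_{\eta_t}\Big[\max_{\xi\in\Xi_t\text{ displayed}}q(\xi)\Big].$$

Fix a node $z$, and condition on $A$ and $x_1,\dots,x_z$. This determines which stems with frontier $z$ are displayed. For any such stem $\xi$, the nodes of its stretch are free and come after $z$. Their conditional law is therefore the one that defines $q(\xi)$. It follows that
$$q(\xi)\le\mathbb P_{\eta_t}(\text{an entry outside }\mathcal K_t\text{ is used}\mid A,x_1,\dots,x_z).$$
The right side does not depend on $\xi$, and its expectation is at most $\delta$ by Lemma 6(iii).

Summing over $z$ gives $Z\le2N\delta W_{t-1}/\varepsilon=W_{t-1}/\theta$. Hence $W_t=W_{t-1}+(\theta-1)Z\le2W_{t-1}$. ∎

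The third lemma finds the critical path.

**Lemma 12.** *Suppose that a run $x$ under $A$ uses an entry outside $\mathcal K_L$. Then there is a path $\Gamma$ of free nodes whose trace $\omega=(\Gamma,x_{\Gamma\cup\partial\Gamma})$ has the following property. For each $t\le L+1$, the frontier $z_t(\omega)$ exists, and all parents of the path nodes $n\le z_t(\omega)$ are $\mathcal K_{t-1}$-resolved in $x$.*

*Proof.* Let the *time* of a node be the least $t\le L$ for which it is $\mathcal K_t$-resolved, or $\infty$ if there is none. Fixed nodes have time $0$, free nodes have positive time, and $N$ has time $\infty$.

Start at $N$. As long as the current node has a free parent, move to a parent of largest time. This produces a path of free nodes whose first node has no free parent.

Fix $t$, and walk forward along the path. Suppose that all parents of the current node are $\mathcal K_{t-1}$-resolved and that its entry is in $\mathcal K_{t-1}$. Then the node is resolved. Since it has the largest time among the parents of the next node, all those parents are resolved too. The node $N$ is unresolved, so the walk must stop at an entry outside $\mathcal K_{t-1}$. The node where it stops is $z_t(\omega)$. ∎

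*Proof of Proposition 9.* Fix $A$. Call a run *exceptional* if one of the following holds for some $t\le L$:

- it uses an entry outside $\mathcal K'_t$ at a node whose parents are all $\mathcal K_{t-1}$-resolved;
- masked by $\mathcal K'_t$, it displays a stem in $B_t$.

Let $\eta$ be the design in Step 1 of iteration $t$. For $e=(c,v)\notin\mathcal K'_t$, Lemma 7, the choice of $A_c$ and Lemma 6(iii) give
$$\alpha(e)\,\beta^{\mathcal K_{t-1}}(c,A)\le2\,\mathbb P_{A_c}(e)\le2C\,\mathbb P_\eta(e)\le\delta.$$
There are $2C$ entries. Together with Lemma 11, this bounds the probability of an exceptional run by $L(2C\delta+2\varepsilon)$.

Now take a run that is not exceptional and uses an entry outside $\mathcal K_L$. Let $\omega$ be its trace from Lemma 12. In each iteration $t$, the frontier entry belongs to $\mathcal K'_t$. Hence $z_{t+1}>z_t$, and the run displays $\xi_t(\omega)\in\Xi_t$. Since the run is not exceptional, this stem is not in $B_t$.

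Therefore either $\omega$ stalls, or the interval $(z_t,z_{t+1}]$ contains a fresh node. The latter happens at most $\Delta$ times, so $s_L(\omega)\ge L-\Delta=\Delta+2$. By Lemmas 10 and 11, such runs have probability at most
$$\sum_{\omega:\,s_L(\omega)\ge\Delta+2}\nu(\omega)\le\frac{W_L}{\theta^{\Delta+2}}\le\frac{4(8N+4)^\Delta}{\theta^{\Delta+2}}\le T^{-(\Delta+2)/(\Delta+3)}.\qquad∎$$

### 4.3 Accuracy of Algorithm 2

Let $\mu^{\mathcal K}(A)=\mathbb P_A(x^{\mathcal K}_N=1)$, so that $0\le\mu(A)-\mu^{\mathcal K}(A)\le u(A)$.

**Proposition 13.** *Whatever exploration precedes Algorithm 2, every $A\in\mathcal A$ satisfies*
$$|\hat\mu(A)-\mu^{\mathcal K}(A)|\le10\sqrt{C\ell/\lfloor T/2\rfloor}.$$

*Proof.* Inequality (2) implies $k(c)\alpha(e)\le4(k(e)+\ell)$. Using (2) again,
$$(k(c)+2\ell)\,|\hat\alpha(e)-\alpha(e)|\le\sqrt{8(k(e)+\ell)\ell}+2\ell\le5\sqrt{(k(e)+\ell)\ell}.$$
The Kullback–Leibler divergence is at most the $\chi^2$-divergence. By (3) and Lemma 7, each cell with $\tilde\beta(c,\eta)>0$ thus satisfies
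$$\mathrm{KL}\big(\alpha(c,\cdot)\,\|\,\hat\alpha(c,\cdot)\big)\le\frac{50\ell}{k(c)+2\ell}\le\frac{100\ell}{\lfloor T/2\rfloor\,\tilde\beta(c,\eta)}.$$
The other cells have $\beta^{\mathcal K}(c,A)=0$ for all $A$.

Replacing unknown outcomes by "?" cannot increase the divergence. The chain rule and Lemmas 7 and 8 now give
$$\mathrm{KL}\big(\mathbb M_A[\alpha1_{\mathcal K}]\,\|\,\mathbb M_A[\hat\alpha1_{\mathcal K}]\big)\le\frac{200\ell}{\lfloor T/2\rfloor}\sum_c\frac{\tilde\beta(c,A)}{\tilde\beta(c,\eta)}\le\frac{200C\ell}{\lfloor T/2\rfloor}.$$
Pinsker's inequality completes the proof. ∎

### 4.4 Proof of Theorem 1 and Theorem 4(i)

*Proof of Theorem 1.* The algorithm uses $2L+1=4\Delta+5$ batches and at most $T$ experiments. Since $\Delta<N$, we have $L=O(N)$ and $\delta=O(CN^3\ell/T)$. As $N\le C$, Proposition 9 gives
$$\max_Au(A)=O\big(N^5C^2\ell\,T^{-1+1/(\Delta+3)}\big).$$
The output is worse than the optimum by at most $2\max_A|\hat\mu(A)-\mu(A)|$, which is bounded by this estimate and Proposition 13. Failure of the event in Lemma 6 adds at most $1/T$. ∎

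*Proof of Theorem 4(i).* The first unknown entry used by a run occurs at a node whose parents are resolved. Lemmas 6(ii) and 7 therefore give the computable bound
$$u(A)\le\bar u(A):=12k_0\sum_c\frac{\tilde\beta(c,A)}{k(c)+k_0}.$$
Just after a design $\eta$ is executed, (3) and Lemma 7 show that $E_{A\sim\eta}\bar u(A)\le24Ck_0/m=3\delta$.

Put $\tau=3\delta\lambda$. We may assume $\tau\le1$, since the claim is otherwise trivial. Start with $\mathcal A_0=\mathcal A$. In batch $j=1,\dots,r-1$, execute the uniform design on $\mathcal A_{j-1}$ if this set is nonempty. Then recompute $\bar u$ and set
$$\mathcal A_j=\{A\in\mathcal A_{j-1}:\bar u(A)>\tau\}.$$
A removed intervention has $u(A)\le\tau$ from then on, because $\mathcal K$ only grows. Markov's inequality gives $|\mathcal A_j|\le|\mathcal A_{j-1}|/\lambda$, so $|\mathcal A_{r-2}|\le C\lambda^2$. After batch $r-1$, we consequently have
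$$\sum_{A\in\mathcal A_{r-1}}\bar u(A)\le3\delta C\lambda^2.$$

In the last batch, run Algorithm 2, and also apply each $A\in\mathcal A_{r-1}$ exactly $n_A=\lceil k_0\bar u(A)/\tau^2\rceil$ times. The budget allows this, because
$$\sum_An_A\le6k_0\delta C\lambda^2/\tau^2=m/12.$$
Add to $\hat\mu(A)$ the fraction of these $n_A$ runs that have $x_N=1$ and use an entry outside the frozen set $\mathcal K$. This fraction has mean $\mu(A)-\mu^{\mathcal K}(A)\le\bar u(A)$.

By Proposition 5 with $s=k_0$, its error is at most $\sqrt2\tau+\tau^2/\bar u(A)\le3\tau$. This holds for all $A\in\mathcal A_{r-1}$ except with probability $2\cdot3^Ne^{-k_0}\le1/T$. Every intervention, removed or not, is then estimated within $O(\sqrt{C\ell/T}+\tau)$. Output the one with the largest estimate, and note that $\tau=O(rN^2\ell C\lambda/T)$. ∎

### 4.5 Proof of Theorem 2, Corollary 3 and Theorem 4(ii)

The lower bounds use random instances that contain *keys* $\sigma_1,\sigma_2,\dots$. The keys are independent of each other and of all other randomness.

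**Lemma 14.** *Suppose that certain experiments are called lucky, and that the following hold in each batch $j$.*

*(a) Luck is determined by the intervention $A$, the key $\sigma_j$ and the experiment's own noise. For fixed $A$, it has probability at most $\gamma(A)$.*

*(b) The outcome of an unlucky experiment does not depend on $\sigma_{j+1},\sigma_{j+2},\dots$.*

*Then some experiment is lucky with probability at most $E\sum_t\gamma(A_t)$, where $A_t$ is the $t$-th intervention applied.*

*Proof.* Consider the event that no experiment before batch $j$ is lucky. This event, and the interventions of batch $j$ when it occurs, are functions of variables independent of $\sigma_j$ and of the noise in batch $j$. So the first lucky experiment occurs in batch $j$ with probability at most the expected sum of $\gamma(A_t)$ over that batch. Now sum over $j$. ∎

*Proof of Theorem 2.* Take a path $\Gamma$ with $\Delta$ legs. Let $\mathcal A$ consist of the interventions that leave $\Gamma$ free, fix the legs arbitrarily, and fix all other nodes to $0$.

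Draw $\sigma\in\{0,1\}^{\partial\Gamma}$ uniformly. A path node equals $1$ exactly when its predecessor on $\Gamma$, if any, equals $1$ and every leg of which it is the first child agrees with $\sigma$. One intervention then has $\mu=1$, and all others have $\mu=0$.

Let $b=\lfloor\Delta/(r+1)\rfloor$, which we may assume to be positive. Order the legs by their first children, and cut $\sigma$ into consecutive keys $\sigma_1,\dots,\sigma_{r+1}$ of length at least $b$. Treat the output as a batch $r+1$ containing one experiment.

Call an experiment in batch $j$ lucky if it agrees with $\sigma_j$. In an unlucky experiment, the path is $0$ from the first child of a mismatched leg onward, and the earlier path nodes involve only $\sigma_1,\dots,\sigma_j$. So Lemma 14 applies with $\gamma=2^{-b}$. An optimal output is lucky, and hence has probability at most $(T+1)2^{-b}$. Some value of $\sigma$ therefore gives the stated regret. ∎

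*Proof of Corollary 3.* The second term in Theorem 1 is $O(C^7\log(CT)/T^{2/3})$. Thus $R_T\le1/2$ for $T\ge c_0C^{11}$ when $c_0$ is large. Conversely, by Theorem 2, $R_T\le1/2$ requires $\lfloor\Delta/(r+1)\rfloor\le\log_2(2T+2)$. This implies $\Delta/(r+1)<\log_2(4T+4)$. ∎

*Proof of Theorem 4(ii).* Put $H=2^a$. The graph has $a$ *selector* roots, $rb$ *control* roots, one *coin* root, and a chain of $rb$ nodes ending at the target. The parents of the $j$-th chain node are all selectors, the $j$-th control, and the previous chain node, or the coin if $j=1$. The set $\mathcal A$ consists of all assignments to the selectors and controls. Then
$$H\le C=a+rb+1+4Hrb\le3NH,\qquad H2^b\ge C\lambda/(3N).$$

Let the coin equal $1$ with probability $p_0=\min\{1,H2^b/(4T)\}$. For each selector value $i$, draw an independent uniform password $\sigma^i\in\{0,1\}^{rb}$. Also draw an independent uniform selector value $i^*$. Under selector value $i$, a chain node equals $1$ exactly when its predecessor equals $1$ and its control agrees with $\sigma^i$. The target additionally requires $i=i^*$. One intervention has $\mu=p_0$, and the others have $\mu=0$.

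Compare this with the null instance, in which the target is always $0$. Fix $i$, and cut $\sigma^i$ into $r$ consecutive keys of length $b$. Call an experiment in batch $j$ lucky for $i$ if its selector value is $i$, its coin is $1$, and its controls agree with the $j$-th key. By Lemma 14, in the null instance some experiment is lucky for $i$ with probability at most $p_02^{-b}E[T_i]$. Here $T_i$ counts the experiments with selector value $i$.

The null instance does not depend on $i^*$. In it, some experiment is therefore lucky for $i^*$ with probability at most $p_0T/(H2^b)\le1/4$. The output has selector value $i^*$ with probability $1/H\le1/4$. The two instances give identical observations unless some experiment is lucky for $i^*$. Hence the average regret is at least
$$p_0/2=\Omega(\min\{1,C\lambda/(NT)\}).$$

Finally, by letting the target depend on the selectors alone, we can embed any $H$-armed Bernoulli bandit in this graph. The minimax simple regret of that problem is $\Omega(\min\{1,\sqrt{H/T}\})$, even without batches [15]. Taking the larger of the two bounds proves the claim. ∎

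## 5 Examples

In this section, $T=N^\rho$ for a fixed integer $\rho\ge12$, and $N\to\infty$.

### 5.1 Combs

A comb is a path in which every node has one private root parent, as in the first funnel of Section 1. Here $\Delta=N/2$ and $C=O(N)$. Since $|\mathcal A|\le3^N$, Theorem 4(i) gives vanishing regret with $\lceil N/\log_2N\rceil$ batches. Thus $r^*=\Theta(\Delta/\log N)$, and the lower bound of Corollary 3 is attained.

### 5.2 Complete binary trees

The synthetic instances of [1] are complete binary trees directed toward the target, with interventions on the leaves. A tree of height $h$ has $N=2^{h+1}-1$ and $\Delta=h+1$.

**Proposition 15.** *For the complete binary tree, $r^*=(1+o(1))\,h/\log_2h$. The lower bound holds when $\mathcal A$ consists of all assignments to the leaves.*

*Proof.* For the upper bound, let $g=\lfloor\log_2h\rfloor$. Let $U_n$ consist of $n$ and its ancestors at distance less than $g$, and let $\partial U_n$ be its ancestors at distance $g$. Both sets have at most $h$ elements.

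In each batch, form a list as follows. For every $n$, every restriction to $U_n$ of a member of $\mathcal A$, and every $y\in\{0,1\}^{\partial U_n}$, include an intervention with that restriction that maximizes $\tilde{\mathbb P}_A(x_{\partial U_n}=y)$. Counted with repetitions, the list has $Q\le N6^h\le N^4$ members. Execute the uniform design $\eta$ on it.

Given $x_{\partial U_n}$, the law of $x_{U_n}$ depends on $A$ only through its restriction to $U_n$. Sum over $y$ and apply Lemma 7. For every $A$ and every entry $e$ at $n$, this gives
$$\mathbb P_A(\partial U_n\text{ is resolved before the batch, and }e\text{ is used})\le2Q\,\mathbb P_\eta(e).$$
By Lemma 6(iii), each batch therefore resolves $g$ further levels of a run, except with probability $2Q\delta$. After $\lceil(h+1)/g\rceil$ batches, $u(A)=\tilde O(N^7/T)$ for all $A$. Algorithm 2 then gives vanishing regret.

For the lower bound, we may assume $r+1\le h$. Now put $g=\lfloor h/(r+1)\rfloor-1$, and define locks recursively.

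- A level-$0$ lock is a leaf.
- A level-$j$ lock is an AND tree of height $g$ whose $2^g$ bottom nodes are *tests*.
- One parent of a test is the output of a level-$(j-1)$ lock. The other is the output of a subtree that copies one of its leaves.
- A test equals $1$ exactly when the lock outputs $1$ and the copied leaf equals the test's own uniform secret bit.

A level-$(r+1)$ lock has height $(r+1)(g+1)\le h$. Embed one in the tree and copy its output to the target. Some assignment to the leaves then has $\mu=1$.

Let $\sigma_j$ collect the secret bits of the level-$j$ tests, and again treat the output as batch $r+1$. Call an experiment in batch $j$ lucky if it matches all $2^g$ test bits of some level-$j$ lock. In an unlucky experiment, all level-$j$ locks output $0$, and so do all higher tests. Lemma 14 gives
$$R_T\ge1-(T+1)N2^{-2^g}.$$
Thus $R_T\le1/2$ forces $2^g=O(h)$, that is, $h/(r+1)\le\log_2h+O(1)$. ∎

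So the upper bound of Corollary 3 is attained up to a factor $\log\log N$. Together with the comb, this shows that the ratio $r^*/\Delta$ ranges over almost the whole interval that the corollary allows.

### 5.3 Deep graphs with few legs

Start from a complete binary tree of height $h$, and replace each edge by a path of length $2^h$. Add $h^2$ shared roots, and give each subdivision node one of them as a second parent. The graph has in-degree at most $2$ and $N=\Theta(4^h)$.

Its depth is $\Omega(\sqrt N)$, and there are $2^{\Omega(\sqrt N)}$ assignments to its roots. For this intervention set, both level-by-level propagation and Theorem 4(i) call for $N^{1/2-o(1)}$ batches. However, $\Delta\le h^2+h+1$, so Theorem 1 needs only $O(\log^2N)$.

## 6 Conclusion

On every causal graph, the number of batches needed with a polynomial budget is determined, up to one logarithmic factor, by the number of distinct outside parents that a single path to the target can collect. Two questions remain open. The first is whether the upper bound can be lowered to $O(1+\Delta/\log\log N)$, which would match binary trees. The second concerns computation. Algorithm 1 uses exact inference and enumerates paths and selection rules, and we do not know whether $O(\Delta)$ batches can be achieved in time polynomial in $C$, $|\mathcal A|$ and $T$.
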